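# A Pole Criterion for the Convergence of Time-Invariant Receding-Horizon Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under suitable assumptions, receding-horizon potential games without terminal ingredients are practically stable: for long horizons, the closed loop approaches a small neighbourhood of the optimal trajectory. We ask which agents may be coupled, and through which variables, if the closed loop is to come to rest. We answer this for time-invariant games with a strongly convex quadratic potential, polytopic constraints and diagonal state matrices with poles in $(0,1]$. Suppose the poles agree within each group of agents coupled through their *inputs*. Then, at every horizon $N\ge2$, every closed-loop trajectory that stays feasible converges, however the *states* are coupled. If all poles are also below one, the limit is unique, and the slowest pole alone gives an exponential rate. The condition is exact. Whenever it fails, some game with the same poles and groups meets the known conditions for practical stability and has a two-cycle at every $N\ge2$. With enough two-pole agents, one such game reproduces any prescribed continuous piecewise affine self-map of a cube at all long horizons, and convergence to a common limit is undecidable.

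## 1 Introduction

In a receding-horizon game (RHG), self-interested agents repeatedly compute an open-loop equilibrium and apply its first input. When the game has a potential, its variational generalized Nash equilibrium (v-GNE) solves a single optimal control problem, so the theory of economic model predictive control (MPC) applies. Hall et al. (2022) use this to prove practical stability in demand-side management. Erdin, Hall & Faulwasser (2026), building on Grüne & Pirkelmann (2020), give conditions for practical stability with time-varying linear dynamics and quadratic costs.

Practical stability leaves open what happens inside the residual set. Convergence has been obtained from terminal ingredients (Benenati & Grammatico, 2026; Patra, Jain & Hota, 2026) and from filters that alter the equilibrium (Tatarenko & Bemporad, 2026). Hall et al. (2026) give a sufficient matrix inequality for input-constrained games, and Salizzoni et al. (2026) give spectral conditions for unconstrained ones. No test can cover every instance, since global asymptotic stability of linear MPC is undecidable (Löfberg, 2026).

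The model of Erdin et al. (2026) suggests a structural question instead. Its agents have separate dynamics and interact through two separate channels: state costs and constraints, and input costs and constraints. The practical stability analysis does not depend on which channel is used. *Which patterns of coupling force the closed loop to converge, whatever the costs and the horizon?*

We answer this for time-invariant games with a strongly convex quadratic potential, polytopic constraints and diagonal state matrices with poles in $(0,1]$. Such matrices describe storage devices, including the prosumers of Erdin et al. (2026).

- If input-coupled agents share one pole, every closed-loop trajectory that stays feasible converges, at every horizon $N\ge2$ (Theorem 1). State coupling is unrestricted. No controllability, Slater condition, terminal ingredient or bound on the coupling strength is needed.
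- Any violation of this condition permits a two-cycle at every $N\ge2$, even under all assumptions of Erdin et al. (Theorem 2).
- Under those assumptions, $d+1$ two-pole agents can reproduce any continuous piecewise affine self-map of $[0,1]^d$ exactly, with one game for all long horizons (Theorem 3). Data of period two achieve the same with a single pole (Corollary 4).

To our knowledge, this is the first necessary and sufficient structural condition for convergence of constrained RHGs.

Several ingredients are borrowed. Bregman distances are standard Lyapunov functions for proximal algorithms (Chen & Teboulle, 1993). Active output constraints are known to expose unstable zeros in MPC (Zafiriou & Marchal, 1991). Hempel, Goulart & Lygeros (2015) represent piecewise affine maps by optimizers, using differences of convex functions, and Löfberg (2026) encodes such maps in finite-horizon MPC. Theorem 3 also parallels the indeterminacy theorem of Boldrin & Montrucchio (1986), which needs strong discounting.

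Section 2 fixes the setting and Section 3 introduces the coupling structure. Section 4 contains the results, Section 5 works out a two-agent example, and Section 6 concludes.

## 2 Problem Statement and Preliminaries

Agent $v\in\{1,\dots,M\}$ has dynamics $x^v_{t+1}=A^vx^v_t+B^vu^v_t$. In stacked form, with shared constraints,

$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb X,\quad u_t\in\mathbb U .$$

As in Erdin et al. (2026), the stage costs are quadratic, contain no products of states and inputs, and have symmetric cross terms. The game therefore has a stage potential

$$p(x,u)=q(x)+r(u)$$

with quadratic functions $q$ and $r$. Every such $p$ arises from a game: give each agent the terms of $p$ that contain its variables. The v-GNE at horizon $N$ solves

$$
\begin{aligned}
V_N(x_t):=\min\ &\sum_{k=0}^{N-1}p(x_{k|t},u_{k|t})+\nu^\top x_{N|t}\\
\text{s.t. }\ &x_{0|t}=x_t\in\mathbb X,\quad x_{k+1|t}=Ax_{k|t}+Bu_{k|t}\in\mathbb X,\quad u_{k|t}\in\mathbb U .
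\end{aligned}\tag{$\mathscr P_N$}
$$

The RHG applies $u_t=u_{0|t}$. We call a closed-loop trajectory *complete* if $(\mathscr P_N)$ is feasible at all times. The terminal price $\nu$ is zero in Erdin et al. (2026) and in all our counterexamples. Theorem 1 holds for any $\nu$.

**Assumption 1 (Convex polytopic game).** The functions $q-\mu\|\cdot\|^2$ and $r-\mu\|\cdot\|^2$ are convex for some $\mu>0$. The sets $\mathbb X$ and $\mathbb U$ are compact convex polytopes. There is a steady state, that is, a pair $(x,u)\in\mathbb X\times\mathbb U$ with $x=Ax+Bu$.

This assumption holds throughout. We set $V_N=+\infty$ where $(\mathscr P_N)$ is infeasible. The domain of $V_N$ is a polytope. On it, $V_N$ is convex, continuous and piecewise quadratic, hence Lipschitz, and the minimizer is unique and continuous (Bemporad et al., 2002).

Let $(x^*,u^*)$ minimize $p$ over all steady states. Since the constraints are polyhedral, there is a multiplier $\lambda^*$ such that, on $\mathbb X\times\mathbb U$,

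$$p(x,u)+\lambda^{*\top}(Ax+Bu-x)\ \ge\ p(x^*,u^*)+\mu\|(x-x^*,u-u^*)\|^2. \tag{1}$$

Our counterexamples have the following additional properties.

**Definition 1 (Regular game).** A game is *regular* if $A$ is invertible and, for some $\tau\in\mathbb N$:

1. some interior point $(x,u)$ of $\mathbb X\times\mathbb U$ satisfies $Ax+Bu=x^*$;
2. every state in $\mathbb X$ can be steered admissibly to $x^*$ in $\tau$ steps;
3. for small $\delta$, any two states within distance $\delta$ of $x^*$ can be joined in $\tau$ steps, using admissible inputs and intermediate states within $O(\delta)$ of $u^*$ and $x^*$.

**Proposition 1.** *A regular game satisfies Assumptions 1–6 of Erdin et al. (2026) along the constant trajectory $(x^*,u^*)$.*

*Proof.* Symmetry, strict convexity, invertibility and smoothness of the constraints hold by hypothesis. The steady-state multipliers give constant multipliers along the trajectory, with objective multiplier one.

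By (1), the excess cost up to time $T$ of any other admissible trajectory from $x^*$ is at least

$$\mu\sum_{t<T}\|(x_t-x^*,u_t-u^*)\|^2-\lambda^{*\top}(x_T-x^*).$$

This has a positive lower limit, because either the series diverges or $x_T\to x^*$. So the constant trajectory is the unique optimal one from $x^*$. Properties 1–3 give the Slater-like condition, cheap reachability and local controllability, respectively. ∎

## 3 Input Clusters

We now specify the structure that is held fixed while costs and constraints vary.

**Assumption 2 (Storage-type dynamics).** Every $A^v$ is diagonal with entries, called poles, in $(0,1]$.

**Definition 2 (Input clusters).** Fix a partition of the agents into clusters. Write $x^j,u^j,A_j,B_j$ for the quantities stacked over cluster $j$. A game *conforms* to the partition if

$$\mathbb U=\prod_j\mathbb U_j,\qquad r(u)=\sum_j r_j(u^j).$$

The partition satisfies the *pole condition* if $A_j=a_jI$ for every $j$. In that case we put $\theta:=\max_ja_j$.

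Conformity places no restriction on $q$, $\mathbb X$ or the matrices $B^v$. Scalar agents that interact only through their states satisfy the pole condition with arbitrary poles. Agents with one common pole satisfy it under arbitrary coupling.

Fix $N\ge2$ and write $V:=V_{N-1}$. The function $V-\mu\|\cdot\|^2$ is convex, and $u_t$ minimizes $r(u)+V(Ax_t+Bu)$ over $\mathbb U$. The next lemma separates the two terms by a bounded price.

**Lemma 1.** *There is $\Pi<\infty$ such that, whenever $(\mathscr P_N)$ is feasible at $x_t$, some $\pi_t$ with $\|\pi_t\|\le\Pi$ satisfies*

$$u_t=\arg\min_{u\in\mathbb U}\{r(u)+\pi_t^\top Bu\},\qquad x_{t+1}=\arg\min_x\{V(x)-\pi_t^\top x\}. \tag{2}$$

*Proof.* View $(\mathscr P_N)$ as a quadratic program in the predicted states and inputs. Its objective gradient is uniformly bounded, and its constraint normals do not depend on $x_t$. By Carathéodory's theorem, the Karush–Kuhn–Tucker multipliers can be supported on linearly independent normals. There are finitely many such families, so these multipliers are uniformly bounded.

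Let $\pi_t$ be the multiplier of $Ax_t+Bu_{0|t}-x_{1|t}=0$. Dualizing this equation alone splits the program into the two problems in (2). ∎

## 4 Closed-Loop Convergence Results

We first show that the pole condition is sufficient, then that it is necessary, and finally how badly convergence can fail without it.

For the first part, let Assumption 2 hold and consider a game conforming to a partition that satisfies the pole condition. Call $(\bar x,\bar u,\bar\pi)$ a *reference* if $(\bar x,\bar u)$ is a steady state and $\bar u$ minimizes $r(u)+\bar\pi^\top Bu$ over $\mathbb U$. Call it *stationary* if, in addition, $\bar x$ minimizes $V(x)-\bar\pi^\top x$. By (1), $(x^*,u^*,\lambda^*)$ is a reference. Given a reference, define

$$
\begin{aligned}
\tilde V(x)&:=V(x)-V(\bar x)-\bar\pi^\top(x-\bar x),\\
\tilde r_j(u^j)&:=r_j(u^j)-r_j(\bar u^j)+\bar\pi^{j\top}B_j(u^j-\bar u^j).
\end{aligned}
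$$

Then $\tilde r_j\ge\mu\|u^j-\bar u^j\|^2$ on $\mathbb U_j$. For a stationary reference, also $\tilde V\ge\mu\|x-\bar x\|^2$.

The main idea is to give each lossy cluster a memory of its inputs that fades at the rate of its own pole. For $a_j<1$, choose $m_0^j\in\mathbb U_j$ and set

$$m^j_{t+1}:=a_jm^j_t+(1-a_j)u^j_t\in\mathbb U_j,\qquad E_t:=\tilde V(x_t)+\sum_{j:\,a_j<1}\frac{\tilde r_j(m^j_t)}{1-a_j}.$$

This memory yields a comparison move in which all clusters contract at the same rate:

$$x'_t:=\theta x_t+(1-\theta)\bar x,\qquad u'^{\,j}_t:=\sigma_jm^j_t+(1-\sigma_j)\bar u^j,\qquad\sigma_j:=\frac{\theta-a_j}{1-a_j}\in[0,1].$$

For $a_j=1$ we put $u'^{\,j}_t:=\bar u^j$. Let $\delta_t:=Ax_t+Bu'_t-x'_t$ be the amount by which this move violates the dynamics.

If $a_j=1$, then $\theta=1$ and $\delta^j_t=B_j\bar u^j=0$. If $a_j<1$, the quantity $B_jm^j_t-(1-a_j)x^j_t$ is multiplied by $a_j$ at each step. Together with $B_j\bar u^j=(1-a_j)\bar x^j$, this gives

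$$\delta^j_t=\sigma_j\,a_j^{\,t}\,\bigl(B_jm^j_0-(1-a_j)x^j_0\bigr). \tag{3}$$

**Lemma 2.** *For every reference and every complete trajectory,*

$$E_{t+1}\le\theta E_t-\mu\|(x_{t+1}-x'_t,\ u_t-u'_t)\|^2+(\Pi+\|\bar\pi\|)\,\|\delta_t\|. \tag{4}$$

*Proof.* Compare the minimizers in (2) with $u'_t$ and $x'_t$, use strong convexity, and add the two inequalities. Since $x_{t+1}-Bu_t=Ax_t$ and $x'_t-Bu'_t=Ax_t-\delta_t$, we get

$$
\begin{aligned}
&\tilde V(x_{t+1})+\sum_j\tilde r_j(u^j_t)+\mu\|(x_{t+1}-x'_t,u_t-u'_t)\|^2\\
&\qquad\le\tilde V(x'_t)+\sum_j\tilde r_j(u'^{\,j}_t)+(\pi_t-\bar\pi)^\top\delta_t .
\end{aligned}
$$

Convexity and $\tilde V(\bar x)=0$ give $\tilde V(x'_t)\le\theta\tilde V(x_t)$. For $a_j=1$, we have $\tilde r_j(u'^{\,j}_t)=0\le\tilde r_j(u^j_t)$. For $a_j<1$, convexity gives

$$\tilde r_j(u'^{\,j}_t)\le\sigma_j\tilde r_j(m^j_t),\qquad\frac{\tilde r_j(m^j_{t+1})}{1-a_j}\le\frac{a_j}{1-a_j}\tilde r_j(m^j_t)+\tilde r_j(u^j_t).$$

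Since $\sigma_j+a_j/(1-a_j)=\theta/(1-a_j)$, these inequalities combine to (4). ∎

This decrease leads to our main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let the game conform to a partition satisfying the pole condition, and let $N\ge2$.*

*(a) If $(\mathscr P_N)$ is feasible at $x_0$ and $(1-a_j)x_0^j\in B_j\mathbb U_j$ for every cluster with $a_j<\theta$, then the trajectory from $x_0$ is complete.*

*(b) If $\theta<1$, let $(\bar x_N,\bar u_N)$ be the unique minimizer of*

$$V_{N-1}(x)+\sum_j\frac{r_j(u^j)}{1-a_j} \tag{5}$$

*over all steady states. There is $C_N<\infty$ such that every complete trajectory satisfies $u_t\to\bar u_N$ and*

$$\|x_t-\bar x_N\|^2\le C_N\,\theta^{\,t}\,\|x_0-\bar x_N\|. \tag{6}$$

*(c) If $\theta=1$, every complete trajectory $(x_t,u_t)$ converges to a steady state, which may depend on $x_0$.*

*Proof.* (a) Take any reference. For clusters with $a_j<\theta$, choose $m^j_0$ with $B_jm_0^j=(1-a_j)x_0^j$. By (3), $\delta_t=0$ for as long as the trajectory exists.

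If the problem was feasible at time $t-1$, then $x_t\in\operatorname{dom}V$. This convex set contains $\bar x$, and hence $x'_t$. The input $u'_t\in\mathbb U$ leads from $x_t$ to $x'_t$, so the problem is feasible at time $t$.

(b) Expanding $V$ turns (5) into a quadratic program. Let $\bar\pi$ be a multiplier of its constraints $B_ju^j/(1-a_j)-x^j=0$. Dualizing them shows that $(\bar x_N,\bar u_N,\bar\pi)$ is a stationary reference.

With $m_0=\bar u_N$, equation (3) reads $\delta_t^j=(\theta-a_j)a_j^t(\bar x_N^j-x_0^j)$. Hence

$$\sum_{t\ge0}\theta^{-t-1}\|\delta^j_t\|\le\|x_0^j-\bar x_N^j\|.$$

Iterating (4) yields

$$E_t\le\theta^t\Bigl(\tilde V(x_0)+(\Pi+\|\bar\pi\|)\sum_j\|x_0^j-\bar x^j_N\|\Bigr).$$

Now $x_0\in\operatorname{dom}V$, the function $\tilde V$ is Lipschitz there, and $E_t\ge\mu\|x_t-\bar x_N\|^2$. This proves (6). Moreover, $E_t\to0$ gives $m_t\to\bar u_N$, and the recursion for $m_t$ then gives $u_t\to\bar u_N$.

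(c) Fix $m_0$ and apply (4) with the reference $(x^*,u^*,\lambda^*)$. The sequence $E_t$ is bounded below, and $\|\delta_t\|$ is summable by (3). Hence $x_{t+1}-x_t\to0$, and $u^j_t-m^j_t\to0$ whenever $a_j<1$.

Choose a subsequence along which $(x_t,u_t,\pi_t)$ converges to some $(\bar x,\bar u,\bar\pi)$. Along it, also $x_{t+1}\to\bar x$ and $m_t^j\to\bar u^j$. Passing to the limit in the dynamics and in (2) shows that $(\bar x,\bar u,\bar\pi)$ is a stationary reference.

Apply (4) again with this reference. Now $E_t\ge0$, and $E_t\to0$ along the subsequence. The increases of $E_t$ are summable, so the whole sequence tends to zero. Thus $x_t\to\bar x$ and $u'_t\to\bar u$. Finally, (4) gives $u_t-u'_t\to0$. ∎

The rate $\theta$ in (6) does not depend on the horizon, the costs or the constraints. The limit does depend on the horizon. This offset can be removed by the linear terminal price of Zanon & Faulwasser (2018), here without requiring a long horizon.

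**Corollary 1.** *In Theorem 1(b), let $\nu=\lambda^*$. Then $(\bar x_N,\bar u_N)=(x^*,u^*)$ for every $N\ge2$.*

*Proof.* Summing (1) along a plan gives $V(x)-\lambda^{*\top}x\ge(N-1)p(x^*,u^*)$, with equality at $x^*$. So $(x^*,u^*,\lambda^*)$ is a stationary reference, which is the optimality condition for (5). ∎

**Remark 1.** The potential cannot be replaced by strong monotonicity. Take two scalar agents with $A=aI$, $B=I$ and $N=2$. Let the stage costs have pseudo-gradient $(I+S)x$ in the states and $(I-S)u$ in the inputs, with $S$ skew-symmetric. If the constraints are inactive near the origin, the closed loop there is $x_{t+1}=\frac a2(I-S)x_t$. This is unstable for large $S$.

We turn to necessity. An arbitrarily small difference between two poles is enough.

**Theorem 2.** *Let Assumption 2 hold and let some cluster contain two different poles. Then there is a regular conforming game, with $B=I$ and $\nu=0$, whose closed loop has an orbit of minimal period two for every $N\ge2$.*

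*Proof.* Select two coordinates of that cluster with poles $a_1\ne a_2$. Give every other coordinate the cost $x_i^2+u_i^2$ and the constraints $|x_i|\le1$, $|u_i|\le2$. These coordinates decouple, so we may assume $A=\operatorname{diag}(a_1,a_2)$.

The vectors $\mathsf e=(1,-1)^\top$ and $\mathsf f=(A+2I)\mathsf e$ form a basis. Writing $x=w\mathsf e+\eta\mathsf f$ and $u=-s\mathsf e+c\mathsf f$, we obtain

$$w^+=-2w-\beta\eta-s,\qquad\eta^+=w+\gamma\eta+c,$$

where $\beta=(a_1+2)(a_2+2)\in(4,9]$ and $\gamma=a_1+a_2+2\in(2,4]$. Choose

$$
\begin{gathered}
\mathbb X=\{-11\le w\le1,\ 0\le\eta\le1\},\qquad\mathbb U=\{0\le s\le40,\ |c|\le40\},\\
p=1000\,\eta+s+w^2+\eta^2+s^2+c^2 .
\end{gathered}
$$

Transitions within $\mathbb X$ have $s\le33$ and $|c|\le12$. Such a transition is therefore admissible exactly when $w^+\le-2w-\beta\eta$.

*Regularity.* Since $p\ge0$, the origin is the optimal steady state. The state $(w,\eta)=(-1,\frac1{10})$ is steered to it by an interior input. Every state in $\mathbb X$ reaches it via $(-11,0)$. Any two states with coordinates of modulus at most $\delta\le1$ are joined via $(-11\delta,0)$.

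*Reduction to one dimension.* In an admissible plan, replace $\eta_{k|t}$ by zero for one $k\in\{1,\dots,N-1\}$, keeping all other state coordinates. The plan stays admissible. The input costs rise by at most $(67\cdot9+24\cdot4+24)\eta_{k|t}=723\,\eta_{k|t}$, while the state cost falls by at least $1000\,\eta_{k|t}$. So optimal plans have $\eta_{k|t}=0$ for these $k$.

The segment $\eta=0$ is therefore invariant. On it, the successor $\Phi(w)$ minimizes

$$s+s^2+\varphi(w'),\qquad s=-2w-w'\ge0,\quad w'\in[-11,1], \tag{7}$$

where $\varphi(w):=V_{N-1}(w\mathsf e)$.

*The two-cycle.* The function $\varphi$ is convex and nonnegative. The plan with $s\equiv0$ and $\eta\equiv0$ shows that $\varphi(w)=O(w^2)$ as $w\to0$. Hence there is $\varepsilon_N\in(0,1)$ such that all slopes of $\varphi$ on $[-11,\varepsilon_N]$ are below one.

The objective (7) is thus strictly decreasing in $w'$ up to $\min\{\varepsilon_N,-2w\}$. It follows that $\Phi(w)=-2w$ for $w\ge-\varepsilon_N/2$, and $\Phi(w)\ge\varepsilon_N$ otherwise. The continuous map $\Phi^2$ sends $(0,1]$ into itself and equals $4w$ near zero. It therefore has a fixed point $\omega>0$, and $\Phi(\omega)=-2\omega\ne\omega$. ∎

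Theorems 1 and 2 together give the criterion.

**Corollary 2.** *Fix state matrices satisfying Assumption 2 and a partition into clusters. For games satisfying Assumption 1 with $\nu=0$, the following are equivalent.*

1. *The pole condition holds.*
2. *In every conforming game and for every $N\ge2$, all complete trajectories converge.*
3. *In every regular conforming game, all complete trajectories converge for at least one $N\ge2$.*

With more agents, the dynamics inside the residual set can be prescribed freely.

**Theorem 3.** *Let $a_1\neq a_2$ lie in $(0,1]$, and let $T:[0,1]^d\to[0,1]^d$ be continuous and piecewise affine with finitely many pieces. There is a regular game with $\nu=0$ and $d+1$ agents, each with state matrix $\operatorname{diag}(a_1,a_2)$, with the following property.*

*For all sufficiently large $N$, problem $(\mathscr P_N)$ is feasible on $\mathbb X$, and there is an injective affine map $\iota_N:[0,1]^d\to\mathbb X$ such that*

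$$x_t=\iota_N(\xi)\quad\Longrightarrow\quad x_{t+1}=\iota_N(T(\xi)).$$

*The image of $\iota_N$ lies within $O(4^{-N})$ of $x^*$ and contains every closed-loop trajectory from time $3$ on.*

*Proof.* The construction makes the agents plan to quadruple a variable $w$ at every future step, while in closed loop $w$ stays constant. A shared constraint uses this difference to impose $T$ on the first step only.

*Dynamics.* Number the agents $0,\dots,d$. Write each agent's state in the basis $\mathsf e,\ \operatorname{diag}(a_1,a_2)\mathsf e$. Collect the first coordinates in $\zeta=(w,y)\in\mathbb R\times\mathbb R^d$ and the second in $\eta\in\mathbb R^{d+1}$. With full actuation,

$$\zeta^+=\beta\eta+b,\qquad\eta^+=\alpha\zeta+\gamma\eta+c, \tag{8}$$

where now $\alpha=1$, $\beta=-a_1a_2$ and $\gamma=a_1+a_2$. We use only that $0<\alpha\le1$ and $\beta\neq0$. Put

$$\mathcal C:=\{(w,y):0\le w\le1,\ 0\le y^i\le2w\},\qquad\mathbb X:=\mathcal C\times\mathcal C.$$

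*Encoding $T$.* Extend $T$ to $\mathbb R^d$ by first projecting onto the cube. Each component is a difference of two maxima of finitely many affine functions (Kripfganz & Schulze, 1987). Homogenizing gives maxima of linear functions $f_i,g_i$ with $f_i(\zeta)-g_i(\zeta)=wT_i(y/w)$ for $w>0$. The function

$$\Psi(\zeta,y'):=\sum_i\max\{2f_i(\zeta)-y'^{\,i},\ 2g_i(\zeta)+y'^{\,i}\}$$

is convex, and for $w>0$ it satisfies

$$\Psi(\zeta,y')=\sum_i(f_i+g_i)(\zeta)+\|y'-wT(y/w)\|_1. \tag{9}$$

By homogeneity, there is $C>0$ with $|\Psi(\zeta,y')|\le Cw$ whenever $\zeta,\zeta'\in\mathcal C$ and $w'\le4w$. Set $h(\zeta,\zeta'):=\Psi(\zeta,y')+C(3w-w')$. On $\mathcal C\times\mathcal C$,

$$h\le0\ \text{ if }w'=4w,\qquad h\ge0\ \text{ if }w'\le2w. \tag{10}$$

All Lipschitz constants below refer to the 1-norm. Let $L_h$ be one for $h$, and define

$$D:=(L_h+1)(2d+1),\qquad F(\zeta,\zeta'):=\max\{h(\zeta,\zeta'),0\}+D|w'-4w|.$$

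*The game.* Give agent $0$ an additional scalar input $s$ that does not enter (8). Define the polytope

$$\mathbb U:=\{(b,c,s):\ \|(b,c)\|_\infty\le\bar b,\ \ F(-c/\alpha,\,b)\le s\le\bar s\}.$$

Here $\bar b$ is so large that its bound is strict for all transitions within $\mathbb X$, and $\bar s$ exceeds $F(-c/\alpha,b)$ on that box. If $\eta=\eta^+=0$, the lower bound on $s$ is $F(\zeta,\zeta^+)$. The potential is

$$p:=K\mathbf 1^\top\eta+s+\varepsilon\chi,\qquad\chi:=\|(\zeta,\eta,b,c)\|^2+\bigl(s+(C+D)b^0\bigr)^2-w,$$

where $b^0$ is agent $0$'s component of $b$. It is strongly convex.

A pair $(x,x')\in\mathbb X^2$ determines $(b,c)$ through (8), and with it the smallest admissible $s$. Choose $\varepsilon\in(0,\frac1{12})$ so small that $p$ is strictly increasing in $s$ on $\mathbb U$ and that $\varepsilon\chi$, evaluated at this input, is 1-Lipschitz in $(x,x')$. Let $G(x,x')$ be the value of $s+\varepsilon\chi$ at this input, and let $L$ be a Lipschitz constant of $G$. Finally, choose $K>2L$.

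*Regularity.* At any steady state,

$$p\ge K\|\eta\|_1+G(x,x)\ge G\bigl((\zeta,0),(\zeta,0)\bigr)\ge(3D-\varepsilon)w\ge0.$$

So the origin is the optimal steady state. Any two states of $\mathbb X$ are joined in one step by an interior input. Any two states near the origin are joined by an input of proportional size. Hence the game is regular and $(\mathscr P_N)$ is feasible on $\mathbb X$.

Appendix A shows that the closed loop has the stated form, with $\iota_N(\xi)$ given by $\zeta=\omega_N(1,\xi)$ and $\eta=0$ for some $\omega_N>0$ of order $4^{-N}$. ∎

It follows that undecidability persists under the conditions for practical stability, however long the horizon.

**Corollary 3.** *Fix distinct rational poles in $(0,1]$. Given a regular game with these poles and rational data, it is undecidable whether, for all sufficiently large $N$, all closed-loop trajectories have a common limit.*

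*Proof.* Let $\operatorname{sat}$ clip each coordinate to $[-1,1]$. Given a rational matrix $\Omega$, it is undecidable whether all orbits of $\xi\mapsto\operatorname{sat}(\Omega\xi)$ converge to the origin (Blondel et al., 2001). Since the origin is fixed, this holds exactly when all orbits in $[-1,1]^d$ have a common limit.

Rescale the cube and apply Theorem 3. The identity $\operatorname{sat}(z)=\max\{z,-1\}-\max\{z-1,0\}$ gives $f_i$ and $g_i$ explicitly. Rational values of $C,D,\bar b,\bar s,\varepsilon,K$ can then be computed in this order. ∎

The construction also shows that Theorem 1 has no counterpart for periodic data.

**Corollary 4.** *For every $a\in(0,1]$ and every $T$ as in Theorem 3, there is a game with $A=aI$ in which only the input matrices and linear state costs vary, with period two. It satisfies Assumptions 1–6 of Erdin et al. (2026). After swapping each agent's two states at odd times, its closed loop is as described in Theorem 3.*

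*Proof.* Use (8) with $\alpha=\beta=a$ and $\gamma=0$. The state matrix is $aJ$, where $J$ swaps $\zeta$ and $\eta$. The variables $\hat x_t=J^tx_t$ satisfy $\hat x_{t+1}=a\hat x_t+J^{t+1}Bu_t$. The isometry $J$ preserves $\mathbb X$ and the quadratic part of $q$, and the assumptions carry over under this change of variables. ∎

## 5 Example Study

Take the game of Theorem 2 with one lossless and one lossy store, $a_1=1$ and $a_2=\frac12$. Then $\eta=2(x^1+x^2)$ and $s=5u^1+6u^2$. Near the optimal steady state, the constraints reduce to a joint reserve requirement and a bound on a weighted load:

$$x^1+x^2\ge0,\qquad5u^1+6u^2\ge0.$$

For $N\ge3$, a two-cycle alternates between $\omega_N(1,-1)$ and $-2\omega_N(1,-1)$, where

$$\omega_N=\frac1{2\Gamma_N-6},\qquad\Gamma_N=\tfrac23\bigl(4^{N-2}-1\bigr)+\begin{cases}2\cdot4^{N-2},&N\text{ odd},\\4^{N-2},&N\text{ even}.\end{cases}$$

| $N$ | 3 | 4 | 5 | 6 |
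|---|---|---|---|---|
| $\omega_N$ | 1/14 | 1/46 | 1/334 | 1/846 |

We already know that $\Phi(\omega_N)=-2\omega_N$. From $w_0=-2\omega_N$, consider the plan with $s_0=3\omega_N$ and $s_k=0$ afterwards. It has $w_k=(-2)^{k-1}\omega_N\in[-1,1]$ for $1\le k\le N$. After eliminating $\eta$ and $c$, the cost consists of a constant, the terms $s_k+s_k^2$, and

$$\sum_{k=1}^{N-2}2w_k^2+w_{N-1}^2+\min\{w_{N-1},0\}^2 .$$

On this plan, the displayed expression equals $\Gamma_N\omega_N^2$. Let $\psi_k$ be the derivative with respect to $w_k$ of its terms from stage $k$ on, with $s$ held fixed. The signs of $w_k$ alternate, so $|\psi_{k+1}|\le|\psi_k|/2$. Also $\psi_1=2\Gamma_N\omega_N=1+2s_0\le2$.

The derivative of the cost in $s_k$ is $1+2s_k-\psi_{k+1}$. It vanishes for $k=0$ and is nonnegative for $k\ge1$, so the plan is optimal.

Longer horizons thus shrink the cycle without removing it. Now keep the reserve requirement and all state costs, but give each agent its own input interval and input cost. By Theorem 1(c), every complete trajectory then converges, already at $N=2$.

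## 6 Conclusion

We have characterized the coupling structures that force convergence in time-invariant RHGs with a strongly convex quadratic potential, polytopic constraints and diagonal state matrices with poles in $(0,1]$. States may be coupled freely, whereas input-coupled agents must share one pole. Under this condition, complete trajectories converge at every horizon $N\ge2$. Without it, some practically stable games fail to converge at any such horizon.

The criterion concerns classes of games, so an individual game may converge although it violates the pole condition. Our counterexamples use state constraints that mix coordinates with different poles. They do not settle the demand-side management model of Hall et al. (2022) as simulated by Erdin et al. (2026), whose state constraints are boxes. That case, negative or complex poles, and non-polytopic constraints remain open.

## Appendix A: The Closed Loop in Theorem 3

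Let $N\ge3$ and $x_0\in\mathbb X$. In Steps 1–4, $x_k=(\zeta_k,\eta_k)$ denotes the optimal plan from $x_0$.

*Step 1: the second coordinates vanish.* Every $s_k$ is at its lower bound, so stage $k$ costs $K\|\eta_k\|_1+G(x_k,x_{k+1})$. For $1\le k\le N-1$, replacing $\eta_k$ by zero is admissible and saves at least $(K-2L)\|\eta_k\|_1$. Hence $\eta_k=0$.

The last input is zero. Indeed, zero minimizes the input cost and leads to $(0,\alpha\zeta_{N-1})\in\mathbb X$.

*Step 2: the plan quadruples $w$.* Let $\Delta:=\sum_{k=1}^{N-2}|w_{k+1}-4w_k|$. For $1\le k\le N-1$, define

$$\hat w_k:=4^{k-N+1}w_{N-1},\qquad\hat y^i_k:=\min\{y^i_k,2\hat w_k\}.$$

Then $\hat\zeta_k\in\mathcal C$, $\hat\zeta_{N-1}=\zeta_{N-1}$ and

$$\hat w_k-w_k=\sum_{l=k}^{N-2}4^{k-l-1}(w_{l+1}-4w_l).$$

Consequently,

$$|\hat w_1-w_1|\le\frac\Delta4,\qquad\sum_{k=1}^{N-1}\|\hat\zeta_k-\zeta_k\|_1\le\frac{(2d+1)\Delta}3.$$

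Replace $\zeta_k$ by $\hat\zeta_k$. The absolute-value term of $F$ saves $D\Delta$ over stages $1,\dots,N-2$ and costs at most $D\Delta/4$ more at stage $0$. All other terms rise by at most $2(L_h+1)(2d+1)\Delta/3=2D\Delta/3$. The net saving is at least $D\Delta/12$, so $\Delta=0$.

*Step 3: locating $w_1$.* By (10), $F(\zeta_k,\zeta_{k+1})=0$ for $1\le k\le N-2$ on every plan with $\Delta=0$. The variables $y_2,\dots,y_{N-1}$ then enter only through their squares, so they vanish.

Write $W:=w_{N-1}$ and $\rho:=4^{2-N}$, so that $w_1=\rho W$. Up to a constant, the remaining cost is

$$G\bigl(x_0,(\zeta_1,0)\bigr)+\varepsilon\bigl[(1+\alpha^2)\|y_1\|^2+\Theta_NW^2-\vartheta_NW\bigr]. \tag{11}$$

The coefficients are geometric sums that do not depend on $x_0$. They satisfy $1\le\vartheta_N\le\frac43$ and $1\le\Theta_N\le\bar\Theta$, with $\bar\Theta$ independent of $N$. Hence

$$W_N^\circ:=\frac{\vartheta_N}{2\Theta_N}\in\Bigl[\frac1{2\bar\Theta},\frac23\Bigr].$$

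Comparing the optimum of (11) with the choice $W=W_N^\circ$, $y_1=0$ gives

$$\varepsilon(W-W_N^\circ)^2\le L(2d+1)\rho .$$

For all sufficiently large $N$, uniformly in $x_0$, we therefore have

$$w_1\in I_N:=\bigl(\tfrac34\rho W_N^\circ,\ \tfrac54\rho W_N^\circ\bigr).$$

Any two points of $I_N$ differ by a factor below two, and each corresponds to some $W<1$.

*Step 4: the first move.* Suppose now that $\eta_0=0$ and $w_0\in I_N$. For every $\zeta_1\in\mathcal C$ with $w_1\in I_N$, (10) gives

$$s_0=Z(y_1)-(C+D)w_1,\qquad Z(y_1):=\Psi(\zeta_0,y_1)+(3C+4D)w_0\ge0.$$

Up to a constant, (11) therefore equals $H_1(y_1)+H_2(w_1)$, where

$$
\begin{aligned}
H_1(y_1)&=Z(y_1)+\varepsilon Z(y_1)^2+\varepsilon(2+\alpha^2)\|y_1\|^2,\\
H_2(w_1)&=-(C+D)w_1+\varepsilon\bigl[w_1^2+\Theta_N(w_1/\rho)^2-\vartheta_Nw_1/\rho\bigr].
\end{aligned}
$$

The point $y^\circ:=w_0T(y_0/w_0)$ has entries in $[0,w_0]$, so it is admissible for every $w_1\in I_N$. By (9), $Z(y_1)=Z(y^\circ)+\|y_1-y^\circ\|_1$. All entries of $y_1$ and $y^\circ$ lie in $[0,2]$, so

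$$H_1(y_1)-H_1(y^\circ)\ge(1-12\varepsilon)\|y_1-y^\circ\|_1 .$$

Thus $y_1=y^\circ$. Moreover, $w_1$ minimizes the parabola $H_2$ over the open interval $I_N$. It is therefore the vertex $\omega_N$ of $H_2$, which lies in $I_N$ and does not depend on $x_0$.

*Step 5: the closed loop.* By Steps 1 and 3, every closed-loop trajectory has $\eta=0$ and $w\in I_N$ from time $1$ on. By Step 4, it has $w=\omega_N$ from time $2$ on. Whenever $\eta=0$ and $w=\omega_N$, the next state has $y^+=\omega_NT(y/\omega_N)\in\omega_N[0,1]^d$. This proves the remaining claims of Theorem 3. ∎
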